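# Global Convergence and Exact Rates of Gradient-Based Adaptive Stochastic Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhou and Hu proved that gradient-based adaptive stochastic search (GASS), projected onto a compact parameter set, approaches a limit set of an ordinary differential equation. Compactness keeps the expected objective value away from the optimum. We remove it and obtain guarantees for the original optimization problem. Suppose the threshold in the shape function has finite total variation. Then GASS with normal sampling, including full covariance adaptation, converges almost surely to the global optimum of star-concave objectives, which may be discontinuous. If $t$ is the sum of the step sizes, the optimality gap is $O(t^{-1/5})$ for Lipschitz objectives and $O(t^{-1/3})$ for smooth ones, and both exponents are exact. The required sample sizes are smaller than in the original analysis. For independent normal sampling, a moving constraint set gives the averaged rate $t^{-1/5}$ with the usual sample-quantile threshold, constant step sizes, and as few as two samples per iteration.

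## 1. Introduction

Model-based methods maximize a black-box function $H$ by repeatedly sampling from a distribution and moving that distribution toward the better samples. In the GASS algorithm of Zhou and Hu [1], the distribution belongs to an exponential family. Its natural parameter $\theta$ takes a gradient step preconditioned by $(V+\epsilon I)^{-1}$, where $V$ is the Fisher information, and is then projected onto a compact set.

The main theorem of [1] states that the parameters approach a limit set of the projected mean ODE. They converge to a point if the limit sets are isolated equilibria. This does not say whether $H$ gets maximized. In fact, the gap $\sup H-E_\theta[H(X)]$ has a positive minimum on every compact parameter set, unless $H=\sup H$ almost everywhere. A successful run must send $\theta$ to infinity. The difficulty is then to exclude premature convergence, in which the distribution collapses before it reaches an optimum.

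Zhou and Bhatnagar [2] extended GASS to simulation optimization and gave a two-timescale version, again analyzed by stochastic approximation. Global convergence is known for algorithms that track a sequence of reference distributions [3, 4], which GASS does not do. The closest results with an adaptive covariance matrix concern information-geometric optimization [5]. Akimoto [6] proved linear convergence of a deterministic variant on monotone transforms of convex quadratics. Kimura and Akimoto [7] treat quantile weights on strongly convex quadratics with an infinite population. Their proof that the mean converges assumes a bound on the condition number of the covariance at sufficiently many iterations. Rates on convex problems are known for other covariance updates [8, 9]. Andrieu et al. [10] prove stationarity results for irregular objectives under a prescribed isotropic variance. We know of no earlier theorem showing that the sampling distributions of GASS become optimal.

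We prove four results.

1. For every exponential family with bounded statistics, the projection can be deleted. The gradient tends to zero, and on average it does so even after multiplication by $|\theta|$ (Theorem 1).
2. With normal sampling, GASS reaches the global optimum under a star-concavity condition. Neither continuity of $H$ nor a bound on the condition number is assumed. For general Lipschitz objectives, the distribution can collapse only onto a Clarke stationary point (Theorem 2).
3. Under the same condition and Hölder smoothness of order $a\in(0,2]$, the gap is $O(t^{-a/(a+4)})$. A matching lower bound holds almost surely for every such objective with a peak of order $a$ (Theorem 3).
4. A version with any constant sample size $N\ge2$ and a single timescale attains the averaged rate $t^{-1/5}$ (Theorem 4).

Theorems 1–3 require thresholds of finite variation. This covers fixed shape functions and running maxima of sample quantiles. The quantile of the current sample, which [1] uses, is covered only by Theorem 4. The rates describe GASS itself; other random search methods have better worst-case rates on concave problems [11].

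Section 2 fixes the setting, and Section 3 gives the algorithms and two basic inequalities. Section 4 states the convergence results, Section 5 applies them to examples, and Section 6 concludes. Proofs are in the Appendix.

## 2. Problem Formulation

We maximize a bounded measurable function $H:\mathcal X\to\mathbb R$, where $\mathcal X\subseteq\mathbb R^n$. Put $H^*=\sup H$, $H_*=\inf H$ and $\mathcal I=[H_*,H^*]$. The symbol $|\cdot|$ denotes the Euclidean or spectral norm. Samples are drawn from densities $f(x;\theta)\propto\exp(\theta^TT(x))$, with natural parameter space $\Theta\subseteq\mathbb R^d$. The optimality gap is
$$\Delta(\theta)=H^*-E_\theta[H(X)].$$
We consider two cases.

**(B) Bounded statistics.** The set $\mathcal X$ is compact with positive volume, and $T$ is bounded and measurable. Then $\Theta=\mathbb R^d$. This is the setting of the theory in [1].

**(N) Normal sampling.** Here $\mathcal X=\mathbb R^n$. The vector $T$ lists the monomials $x_j,x_j^2$ (the independent family), or these together with $x_jx_l$, $j<l$ (the full family). We write $\mu,\Sigma$ for the mean and covariance. We assume that $H(x)\to H_*$ as $|x|\to\infty$, and that $H>H_*$ on a set of positive measure. The experiments in [1] use the independent family.

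An objective $H_0$ that is bounded above and tends to $-\infty$ at infinity fits case (N) through $H=e^{H_0}$.

Samples are weighted by a shape function $S(y,\gamma)$, where $y$ is the objective value and $\gamma$ is a threshold. We assume that $S$ is smooth near $\mathcal I\times\mathcal I$, with $S>0$ and $\partial_yS>0$ there. The main example, from [1], is
$$S(y,\gamma)=\frac{y-H_{lb}}{1+e^{-S_0(y-\gamma)}},\qquad H_{lb}<H_*,\quad S_0>0.\tag{1}$$
We call the shape *fixed* if it does not depend on $\gamma$. In case (B), the nonsmooth fixed shapes allowed in [1] are included by replacing $H$ with $S\circ H$ and using the identity as the shape.

Write $G_\gamma(x)=S(H(x),\gamma)$ and define
$$L(\theta,\gamma)=E_\theta[G_\gamma(X)],\qquad g(\theta,\gamma)=\nabla_\theta\ln L=\frac{\mathrm{Cov}_\theta(T(X),G_\gamma(X))}{L(\theta,\gamma)},$$
$$V(\theta)=\mathrm{Var}_\theta[T(X)],\qquad D(\theta,\gamma)=(V(\theta)+\epsilon I)^{-1}g(\theta,\gamma),$$
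where $\epsilon>0$ is fixed. The vector $D$ is the ideal GASS direction.

## 3. Gradient-Based Adaptive Stochastic Search without Compactness

Given samples $x_k^1,\dots,x_k^{N_k}$ and a threshold $\gamma_k$, the estimator of $D$ in [1] is
$$\widehat D_k=(\widehat V_k+\epsilon I)^{-1}\widehat g_k,\qquad \widehat g_k=\frac{\sum_lG_{\gamma_k}(x_k^l)T(x_k^l)}{\sum_lG_{\gamma_k}(x_k^l)}-E_{\theta_k}[T(X)].\tag{2}$$
Here $\widehat V_k$ is the unbiased sample covariance of the vectors $T(x_k^l)$. We use this estimator unchanged.

In case (N) a noisy step can leave $\Theta$, so a safeguard is needed. We use expanding truncations [12]. Fix $M_0\ge E_{\theta_0}|X|^2$ and set
$$K_m=\mathbb R^d\ \text{ in case (B)},\qquad K_m=\{\theta\in\Theta:E_\theta|X|^2\le2^mM_0\}\ \text{ in case (N)}.$$
These sets are unbounded. They allow arbitrarily small and arbitrarily ill-conditioned covariances.

**Algorithm 1 (GASS without projection).**

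1. *Initialization:* choose $\theta_0\in\Theta$ and deterministic sequences $\alpha_k>0$ and $N_k\ge2$. Set $k=m=0$.
2. *Sampling:* draw $N_k$ independent points from $f(\cdot;\theta_k)$.
3. *Estimation:* choose $\gamma_k\in\mathcal I$ as a measurable function of the samples drawn so far, and compute (2).
4. *Updating:* if $\theta_k+\alpha_k\widehat D_k\in K_m$, take this point as $\theta_{k+1}$. Otherwise *reset*: put $\theta_{k+1}=\theta_0$ and increase $m$ by one. Increase $k$ and return to step 2.

In case (B) there are no resets. We measure time and take averages by
$$t_k=1+\sum_{i<k}\alpha_i,\qquad \mathrm{Av}_k[z_i]=\frac1{t_k}\sum_{i<k}\alpha_iz_i.$$

### 3.1 GASS with a Constant Sample Size

The second version keeps the sample quantile and the Euclidean projection of [1], but uses a different constraint set. Take the independent normal family, with standard deviations $\sigma_j$. Fix a compact box $\mathcal B\subset\mathbb R^n$, a number $\bar\sigma>0$, and $\beta\in[0,1/5]$. Put
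$$\tilde\Theta_k=\{\theta:\ \mu\in\mathcal B,\ \ \sigma_j\le\bar\sigma t_k^{-\beta}\text{ for all }j\}.$$
The block of $\theta$ belonging to $(x_j,x_j^2)$ is $\theta^{(j)}=\sigma_j^{-2}(\mu_j,-1/2)$. Hence $\tilde\Theta_k$ is a product of unbounded closed convex polygons.

**Algorithm 2 (GASS with a constant sample size).** Fix $N\ge2$, $\rho\in(0,1)$ and $\theta_0\in\tilde\Theta_0$. At iteration $k$, draw $N$ samples and let $\gamma_k$ be the $\lceil(1-\rho)N\rceil$th smallest of their objective values. Compute (2) with the shape (1), and set
$$\theta_{k+1}=\Pi_{\tilde\Theta_{k+1}}(\theta_k+\alpha_k\widehat D_k).$$

### 3.2 Derivation

The gradient $g$ becomes small whenever the distribution collapses, wherever that happens. The first proposition shows that $|\theta||g|$ is the quantity that detects optimality. Part (ii) uses the following condition.

**Assumption 1.** There is a maximizer $x^*$ with the following property. For each $R>0$ there is $\kappa_R>0$ such that
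$$H(x+\tau(x^*-x))-H(x)\ge\kappa_R\,\tau\,(H^*-H(x))\qquad(|x|\le R,\ 0\le\tau\le1).$$

This is a form of quasar-convexity [13] for $-H$ on bounded sets. It holds for $H=e^{H_0}$ if $H_0$ is locally bounded and star-concave about a maximizer $x^*$, meaning that
$$H_0(x+\tau(x^*-x))\ge(1-\tau)H_0(x)+\tau H_0(x^*).$$
Indeed, convexity of the exponential allows $\kappa_R=\inf_{|x|\le R}e^{H_0(x)-H_0(x^*)}$. Concave functions with a maximizer are star-concave.

**Proposition 1.** *In case (N), fix $m$. The following bounds hold uniformly in $\theta\in K_m$ and $\gamma\in\mathcal I$.*

*(i) If $H$ is Lipschitz, then $|E_\theta[\nabla G_\gamma(X)]|\le C|\theta||g(\theta,\gamma)|$.*

*(ii) Under Assumption 1, $\Delta(\theta)\le C|\theta||g(\theta,\gamma)|$.*

Part (ii) is a non-uniform Łojasiewicz inequality in the sense of Mei et al. [14]. Its proof contracts the sampling distribution toward $x^*$. Lee and Valiant [15] used derivatives in the location and width of a Gaussian in a related way, for a cutting-plane method.

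To use Proposition 1 we must limit the growth of $|\theta_k|$. For $0<a\le1$, write $H\in C^a$ if $H$ is globally Hölder continuous of order $a$. Thus $a=1$ means Lipschitz. For $1<a\le2$, write $H\in C^a$ if $\nabla H$ is bounded and globally Hölder continuous of order $a-1$.

**Proposition 2.** *In case (N), let $H\in C^a$ and fix $m$. Uniformly in $\theta\in K_m$ and $\gamma\in\mathcal I$,*
$$|\theta^TD(\theta,\gamma)|\le C|g(\theta,\gamma)|^{a/(a+2)}.$$

The constant does not depend on $|\theta|$ or on the condition number of $\Sigma$. A small gradient therefore slows the growth of $|\theta|$, and slow growth strengthens Proposition 1. This feedback determines the rate. The parameter norm plays a similar role in the analysis of scale-invariant losses by Arora, Li and Lyu [16].

## 4. Convergence Analysis

Let $\mathcal F_k$ be generated by the samples up to iteration $k$. Write $g_k=g(\theta_k,\gamma_k)$, $D_k=D(\theta_k,\gamma_k)$ and $\xi_k=\widehat D_k-D_k$. In case (N), let $\mu_k,\Sigma_k$ be the mean and covariance at iteration $k$. Until Section 4.2 we consider Algorithm 1.

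**Assumption 2.**

(i) $\alpha_k\to0$ and $t_k\to\infty$.

(ii) $\sum_k\alpha_k/N_k<\infty$.

(iii) $\sum_k|\gamma_{k+1}-\gamma_k|<\infty$ with probability one (w.p.1).

We say that the sample sizes have *order $\nu$* if $N_k\ge ct_k^\nu$ for some $c>0$. Any order $\nu>1$ implies (ii). In [1] it is assumed that $N_k=N_0k^\zeta$ and $\alpha_k/\sqrt{N_k}=O(k^{-1-\delta})$, with $\zeta,\delta>0$. This gives $t_k=O(k^{\zeta/2-\delta'})$ for some $\delta'>0$, and hence an order $\nu>2$. Every sample-size condition in Theorems 1–3 therefore follows from that of [1].

Condition (iii) holds for a constant threshold. It also holds if $\gamma_k$ is the largest sample quantile seen so far; nondecreasing thresholds were used in [3].

Some restriction of this kind is needed, because the general $\theta$-dependent shapes of [1] allow the mean ODE to cycle. For example, let $H$ take the values $0,1,2,3$ on four unit intervals, and let $T$ take the corresponding values $(-1,0),(1,-1),(1,2),(-1,-1)$. At $\theta=0$ the vectors $v_j=\mathrm{Cov}_\theta(T,1\{H\ge j\})$, $j=1,2,3$, span the plane and sum to zero. Let $J$ be a quarter turn. Near $0$ there are then smooth positive $c_j(\theta)$ with $\sum_jc_jv_j=(V+\epsilon I)J\theta$. For the shape $1+\sum_jc_j(\theta)1\{y\ge j\}$, the orbits near $0$ are circles.

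**Lemma 1.** *For each $m$ there is $C_m$ such that $E[|\xi_k|^2\mid\mathcal F_{k-1}]\le C_m/N_k$ on the event $\{\theta_k\in K_m\}$.*

**Lemma 2.** *Under Assumption 2, the following hold w.p.1. There are finitely many resets, and $\sum_k\alpha_k|\xi_k|^2<\infty$. There are numbers $u_k$ and path-dependent constants $c,C>0$ such that $c\Delta(\theta_k)\le u_k\le C\Delta(\theta_k)$ and, for all large $k$,*
$$u_{k+1}\le u_k-c\alpha_k|g_k|^2+C\alpha_k|\xi_k|^2.\tag{3}$$
*If the sample sizes have order $\nu$ and $0<\lambda<\nu-1$, then also*
$$\sum_k\alpha_kt_k^\lambda|\xi_k|^2<\infty.\tag{4}$$

**Theorem 1.** *In case (B) or (N), under Assumption 2, the following hold w.p.1.*

*(i) $L(\theta_k,\gamma_k)$ converges, $\sum_k\alpha_k|g_k|^2<\infty$, and $g_k\to0$.*

*(ii) $|\theta_k|=o(\sqrt{t_k})$ and $\mathrm{Av}_k[\,|\theta_i|^2|g_i|^2\,]\to0$.*

*(iii) If the shape is fixed and the sample sizes have order $\nu>2$, then either $|\theta_k|\to\infty$ or $\theta_k$ converges to a single zero of $g$.*

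Part (iii) does not require isolated equilibria. It uses the standard Łojasiewicz argument [17]. Part (ii) remains informative when $|\theta_k|\to\infty$, and leads to our main convergence theorem. For Lipschitz $H$, let $\partial H$ be the Clarke subdifferential [18] and let $\mathcal Z=\{x:0\in\partial H(x)\}$.

**Theorem 2.** *In case (N), with either normal family, let Assumption 2 hold. For every initial parameter, the following hold w.p.1.*

*(i) Under Assumption 1, $E_{\theta_k}[H(X)]\to H^*$.*

*(ii) If $H$ is Lipschitz, then, without Assumption 1,*
$$\mathrm{Av}_k\big[\,|E_{\theta_i}[\nabla G_{\gamma_i}(X)]|^2\,\big]\to0.\tag{5}$$
*On the event $\Sigma_k\to0$, moreover, $\mathrm{Av}_k[\mathrm{dist}(\mu_i,\mathcal Z)]\to0$. In particular, if the sampling distributions converge to a point mass, that point is Clarke stationary.*

### 4.1 Exact Convergence Rate of GASS

The asymptotic normality theorem of [1] presupposes convergence to an interior equilibrium, and its rate improves without limit as the sample sizes grow faster. Under Assumption 1 there is no such equilibrium, by Proposition 1(ii). Once the sample sizes are large enough, the rate is set by the regularity of $H$. We write $y_k\asymp z_k$ if the ratio stays between two positive constants. Implied constants may depend on the sample path.

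**Theorem 3.** *In case (N), with either normal family, let Assumption 2 hold. Let $H\in C^a$ with $0<a\le2$, and put $r=a/(a+4)$. The following hold w.p.1.*

*(i) If Assumption 1 holds and the sample sizes have order $\nu>1+r$, then*
$$\Delta(\theta_k)=O(t_k^{-r}),\qquad|\theta_k|=O(t_k^{2/(a+4)}).$$

*(ii) If in addition $H^*-H(x)\ge c\min\{1,|x-x^*|^a\}$ for some $c>0$ and all $x$, then*
$$\Delta(\theta_k)\asymp t_k^{-r},\qquad\lambda_{\min}(\Sigma_k)\asymp\lambda_{\max}(\Sigma_k)\asymp t_k^{-2/(a+4)}.$$

*(iii) If $a=1$ and the sample sizes have order $\nu>7/6$, then, without Assumption 1, the average in (5) is $O(t_k^{-1/6})$.*

By (ii), no increase in the sample sizes improves the exponent in (i). Under (ii), boundedness of the condition number of $\Sigma_k$ is a conclusion.

### 4.2 Convergence with a Constant Sample Size

For fixed $N$ the estimator (2) is biased, because the weights, the quantile and $\widehat V_k$ all use the same sample. The next lemma handles these dependencies together.

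**Lemma 3.** *Let $H$ be Lipschitz, and let $\widehat D$ be the estimator of Algorithm 2 at $\theta\in\tilde\Theta_0$. There is a function $\chi_\theta$ with $0<c\le\chi_\theta\le C$ that has the following property. If $v,b$ range over a bounded subset of $\mathbb R^n$ and $\eta$ has blocks $\eta^{(j)}=(v_j/\sigma_j^2,0)+b_j\theta^{(j)}$, then*
$$\epsilon E[\eta^T\widehat D]=E_\theta[\chi_\theta(X)\,v^T\nabla H(X)]+O(|\Sigma|^{1/2}),$$
$$E[(\eta^T\widehat D)^2]\le C(1+|v|^2|\theta|),\qquad E|\widehat D|^4\le C|\Sigma|^2.$$
*All constants are independent of $\theta$.*

**Theorem 4.** *In case (N), let $H$ be Lipschitz. Run Algorithm 2 with any $N\ge2$ and bounded deterministic step sizes such that $t_k\to\infty$. The following hold w.p.1.*

*(i) If Assumption 1 holds with $x^*\in\mathcal B$, then*
$$\mathrm{Av}_k[\Delta(\theta_i)]=O\big(t_k^{-1/5}+\mathrm{Av}_k[\,|\Sigma_i|^{1/2}]\big).$$
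*In particular, for $\beta=1/5$ the left side is $O(t_k^{-1/5})$.*

*(ii) Without Assumption 1, if $\Sigma_k\to0$ and $\mu_k\to\bar x$, then $\bar x$ is Clarke stationary on $\mathcal B$. That is, some $\zeta\in\partial H(\bar x)$ satisfies $\zeta^T(z-\bar x)\le0$ for all $z\in\mathcal B$.*

For $\beta=0$ the constraint set is fixed, and part (i) says that collapse of the distribution forces the averaged gap to zero.

The upper bounds on the gap in Theorems 3(i) and 4(i) also hold for the best point sampled so far. Indeed, (7) in the Appendix gives $\mathrm{Av}_k[H^*-H(x_i^1)]=\mathrm{Av}_k[\Delta(\theta_i)]+o(t_k^{-1/3})$. With a constant step size and $\beta=1/5$, Algorithm 2 thus finds a point with gap $O(k^{-1/5})$ using $Nk$ evaluations.

## 5. Examples

In each example we apply Algorithm 1 to $H=e^{H_0}$, under the conditions on step sizes, sample sizes and thresholds stated above.

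1. For $H_0(x)=-\|x-x^*\|_1$, the gap is of exact order $t_k^{-1/5}$. With $\alpha_k\asymp k^{-0.05}$, as in the experiments of [1], this is $k^{-0.19}$. It suffices that $N_k\asymp k^\zeta$ with $\zeta>1.14$, whereas [1] requires $\zeta>1.9$.
2. For the weighted sphere function of [1], the gap is of exact order $t_k^{-1/3}$. For the Powell singular function it is $O(t_k^{-1/3})$.
3. Let $h$ be concave and Lipschitz on $\mathbb R^n$, and let $A$ be compact and convex. Take $H_0=h-\kappa\,\mathrm{dist}(\cdot,A)$, with $\kappa$ larger than the Lipschitz constant of $h$. Its maximizers are those of $h$ on $A$, and the gap is $O(t_k^{-1/5})$.
4. Let $H_0(x)=-|x|\,h(x/|x|)$, with $H_0(0)=0$, where $h$ is measurable and lies between two positive constants. This function can be discontinuous at every $x\ne0$. The gap still tends to zero.

## 6. Conclusion

Without a compact parameter set, GASS with normal sampling solves non-differentiable star-concave problems, at a rate that can be determined exactly. The term $\epsilon I$ was introduced in [1] to make a matrix invertible. In our analysis it also limits how fast the distribution can collapse, which yields both the convergence and the lower bound. We do not claim global optimality for multimodal objectives. It also remains open whether Theorem 2(i) holds when the threshold is the quantile of the current sample.

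## A. Appendix

The positive constants $c,C$ may change from line to line. They may depend on $m$ and, in pathwise arguments, on the sample path, but never on $k$.

Bounded step sizes give $t_{k+1}\le Ct_k$. Comparison with an integral yields
$$\sum_k\alpha_kt_k^{-q}<\infty\quad(q>1),\qquad\sum_{i<k}\alpha_it_i^{-q}=O(t_k^{1-q})\quad(0\le q<1).\tag{6}$$
Suppose that $z_k$ is $\mathcal F_k$-measurable and $E[z_k^2\mid\mathcal F_{k-1}]=O(t_k^s)$ w.p.1, where $s\ge0$. Then w.p.1
$$\sum_{i<k}\alpha_i\big(z_i-E[z_i\mid\mathcal F_{i-1}]\big)=o(t_k^q)\qquad\text{for }q>(1+s)/2.\tag{7}$$
To see this, divide the $i$th term by $t_i^q$. The conditional variances are summable by (6), so the resulting martingale series converges. Kronecker's lemma gives (7).

All moments of $T$ are bounded on $K_m$. By differentiation under the integral, $V$, $g$, $\nabla_\theta^2L$, $\nabla_\theta g$ and $\partial_\gamma g$ are bounded on $K_m\times\mathcal I$. In particular, on this set,
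$$|D|\le|g|/\epsilon,\qquad g^TD\ge c|g|^2.\tag{8}$$
There is also $\delta_m>0$ such that
$$\theta\in K_m,\quad|v|\le\delta_m\quad\Longrightarrow\quad\theta+v\in K_{m+1}.\tag{9}$$
This is trivial in case (B). In case (N), $\mu$ and $\Sigma$ are bounded on $K_m$, so $\sup_{K_m}E_\theta e^{c|T|}<\infty$ for small $c$. For small $v$ it follows that $\theta+v\in\Theta$ and, uniformly on $K_m$,
$$E_{\theta+v}|X|^2=\frac{E_\theta[|X|^2e^{v^TT}]}{E_\theta[e^{v^TT}]}=E_\theta|X|^2+O(|v|).$$

**Proof of Proposition 1.** (i) Gaussian integration by parts gives $E_\theta[\nabla G_\gamma]=\Sigma^{-1}\mathrm{Cov}_\theta(X,G_\gamma)$. The entries of $\Sigma^{-1}$ are linear in $\theta$, and $\mathrm{Cov}_\theta(X,G_\gamma)$ is a subvector of $Lg$.

(ii) We first find $R$ such that
$$\Delta(\theta)\le C\,E_\theta[(H^*-H(X))1\{|X|\le R\}]\qquad(\theta\in K_m).\tag{10}$$
Choose $\varrho$ with $\varrho^2\ge2^mM_0$ and $H^*-H(x)\ge(H^*-H_*)/2$ for $|x|>\varrho$. Then $|\mu|\le\varrho$ and $|\Sigma|^{1/2}\le\varrho$.

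Write $X=\mu+\Sigma^{1/2}Z$ with $Z$ standard normal. Then $|X-\mu|$ is the product of $|Z|$ and the independent variable $|\Sigma^{1/2}Z|/|Z|\in(0,\varrho]$. The ratio $P(|Z|>3s)/P(2s<|Z|\le3s)$ is bounded for $s\ge1$, since it is continuous and tends to zero. Conditioning on $Z/|Z|$ gives
$$P(|X|>4\varrho)\le P(|X-\mu|>3\varrho)\le CP(2\varrho<|X-\mu|\le3\varrho)\le CP(\varrho<|X|\le4\varrho).$$
By the choice of $\varrho$ and the boundedness of $H$, this proves (10) with $R=4\varrho$.

For $0\le\tau<1$, the variable $X+\tau(x^*-X)$ belongs to the same normal family. Up to a constant, its log density is $\theta^TT(x^*+(x-x^*)/(1-\tau))$. Its parameter $\vartheta(\tau)$ is therefore linear in $\theta$ and smooth in $\tau$, so $|\vartheta'(0)|\le C|\theta|$.

By Assumption 1, the contraction does not decrease $H$ at any point. Using that assumption on $\{|X|\le R\}$, together with $\partial_yS\ge c$ and (10), we get
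$$L(\vartheta(\tau),\gamma)-L(\theta,\gamma)\ge c\tau\Delta(\theta).$$
Divide by $\tau$ and let $\tau\downarrow0$. This gives $c\Delta(\theta)\le L\,g^T\vartheta'(0)\le C|\theta||g|$. ∎

**Proof of Proposition 2.** Put $p=a/(a+2)$ and $G=G_\gamma$. Write $X=\mu+\sum_j\sigma_jZ_je_j$, where the $e_j$ are orthonormal eigenvectors of $\Sigma$ and the $Z_j$ are independent standard normals. For the independent family take the coordinate vectors. Since $\theta^TT(X)=-|Z|^2/2+\text{const}$,
$$L\,\theta^Tg=-\tfrac12\sum_js_j,\qquad s_j=\mathrm{Cov}(G(X),Z_j^2).$$
We bound $s_j$ in two ways.

The polynomial $(e_j^T(x-\mu))^2$ is a constant plus a combination of the entries of $T(x)$ with bounded coefficients. Hence $|s_j|\le C|g|/\sigma_j^2$.

Next, $G\in C^a$ uniformly in $\gamma$, so $|G(x+h)+G(x-h)-2G(x)|\le C|h|^a$. The vector $X'=X-\sigma_jZ_je_j$ is independent of $Z_j$. By the symmetry of $Z_j$,
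$$s_j=\tfrac12E\big[\big(G(X'+\sigma_jZ_je_j)+G(X'-\sigma_jZ_je_j)-2G(X')\big)(Z_j^2-1)\big].$$
Hence $|s_j|\le C\sigma_j^a$.

Since $a(1-p)=2p$, the two bounds give
$$|s_j|\le C(|g|/\sigma_j^2)^p\sigma_j^{a(1-p)}=C|g|^p.$$
Finally, $\epsilon\theta^TD=\theta^Tg-(V\theta)^TD$, and $V\theta=-\frac12\mathrm{Cov}(T,|Z|^2)$ is bounded on $K_m$. The second term is thus at most $C|g|\le C|g|^p$ in absolute value. ∎

**Proof of Lemma 1.** Condition on $\mathcal F_{k-1}$. Let $\Xi(\gamma)$ be the sample mean of the vector $(G_\gamma,G_\gamma T)$ minus its expectation. For each fixed $\gamma$, both $\Xi(\gamma)$ and $\Xi'(\gamma)$ have second moment at most $C/N_k$. Since
$$\sup_\gamma|\Xi(\gamma)|\le|\Xi(H_*)|+\int_{\mathcal I}|\Xi'(\gamma)|\,d\gamma,$$
the supremum obeys the same bound. The denominator in (2), divided by $N_k$, is at least $\min S>0$. Therefore $|\widehat g_k-g_k|\le C\sup_\gamma|\Xi(\gamma)|$, even if $\gamma_k$ depends on the current sample.

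Bounded fourth moments give $E|\widehat V_k-V(\theta_k)|^2\le C/N_k$. The lemma follows from
$$\xi_k=(\widehat V_k+\epsilon I)^{-1}\big[\widehat g_k-g_k+(V(\theta_k)-\widehat V_k)D_k\big].\qquad∎$$

**Proof of Lemma 2.** By Lemma 1 and Assumption 2(ii), w.p.1
$$\sum_k\alpha_k|\xi_k|^21\{\theta_k\in K_m\}<\infty\qquad\text{for every }m.\tag{11}$$
Fix a path on which (11) and Assumption 2(iii) hold, and let $\gamma_\infty=\lim\gamma_k$.

Put $u(\theta,\gamma)=S(H^*,\gamma)-L(\theta,\gamma)$. The bounds on $\partial_yS$ and $\partial_y\partial_\gamma S$ give $c\Delta\le u\le C\Delta$ and $|\partial_\gamma u|\le C_1u$. Consequently the functions
$$U_k=\exp\Big(C_1\sum_{i\ge k}|\gamma_{i+1}-\gamma_i|\Big)\,u(\cdot,\gamma_k)$$
decrease to $U_\infty=u(\cdot,\gamma_\infty)$. Set $u_k=U_k(\theta_k)$.

Fix $m$. By (8) and (11), $\alpha_k|\widehat D_k|\le\delta_m$ for all large $k$ with $\theta_k\in K_m$. For these $k$, the segment from $\theta_k$ to $\theta_k+\alpha_k\widehat D_k$ lies in $K_{m+1}$, by (9). The gradient of $U_k$ at $\theta_k$ is $-g_k$ times a factor lying between two positive constants. Taylor's formula, (8) and $\alpha_k\to0$ give, for large $k$,
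$$\begin{aligned}U_{k+1}(\theta_k+\alpha_k\widehat D_k)&\le u_k-c\alpha_k|g_k|^2+C\alpha_k|g_k||\xi_k|+C\alpha_k^2(|g_k|^2+|\xi_k|^2)\\&\le u_k-c'\alpha_k|g_k|^2+C'\alpha_k|\xi_k|^2.\end{aligned}\tag{12}$$

We now bound the number of resets in case (N). Since $H>H_*$ on a set of positive measure, we can choose $\bar u$ with
$$U_\infty(\theta_0)<\bar u<S(H^*,\gamma_\infty)-S(H_*,\gamma_\infty).$$
As $E_\theta|X|^2\to\infty$, the normal probability of each fixed ball tends to zero. Thus $U_\infty(\theta)$ tends to the right-hand quantity, and $\{U_\infty\le\bar u\}\subseteq K_m$ for some $m$.

Suppose there were infinitely many resets. Choose a reset $\theta_l=\theta_0$ so late that the reset counter is at least $m+1$, the argument for (12) applies from time $l$ onward, and
$$U_l(\theta_0)+C'\sum_{k\ge l}\alpha_k|\xi_k|^21\{\theta_k\in K_m\}\le\bar u.$$
If $\theta_l,\dots,\theta_k\in K_m$, all the corresponding proposals lie in $K_{m+1}$ and are accepted. Summing (12) gives $U_\infty(\theta_{k+1})\le u_{k+1}\le\bar u$, so $\theta_{k+1}\in K_m$. By induction there is no further reset, a contradiction.

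All iterates therefore lie in a single $K_m$. The indicator can be dropped from (11), and (12) becomes (3). Finally, by Lemma 1 and (6), the sum (11) stays finite w.p.1 when its terms are multiplied by $t_k^\lambda$ with $\lambda<\nu-1$. This proves (4). ∎

In the next three proofs we work on a path where Lemma 2 holds, and write $\mathcal E_k=\sum_{i\ge k}\alpha_i|\xi_i|^2$. Under (4), $\mathcal E_k=O(t_k^{-\lambda})$.

**Proof of Theorem 1.** (i) By (3), the nonnegative sequence $u_k+C\mathcal E_k$ eventually decreases by at least $c\alpha_k|g_k|^2$ at each step. Hence $u_k$ converges, and so does $L(\theta_k,\gamma_k)$. Also
$$\sum_k\alpha_k\big(|g_k|^2+|\widehat D_k|^2\big)<\infty.\tag{13}$$
For large $k$ we have $|g_{k+1}-g_k|\le C(\alpha_k|\widehat D_k|+|\gamma_{k+1}-\gamma_k|)$. By (13) and Assumption 2(iii), the terms $2|g_k||g_{k+1}-g_k|+|g_{k+1}-g_k|^2$ are summable. Thus $|g_k|^2$ converges. Its limit is zero by (13), since $t_k\to\infty$.

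(ii) For $l$ beyond the last reset and $k>l$, the Cauchy–Schwarz inequality gives
$$|\theta_k-\theta_l|^2\le t_k\sum_{i\ge l}\alpha_i|\widehat D_i|^2.$$
Since $l$ can be arbitrarily large, $W_k:=\max_{i\le k}|\theta_i|^2=o(t_k)$. By (13),
$$\mathrm{Av}_k[\,|\theta_i|^2|g_i|^2\,]\le CW_k/t_k\to0.\tag{14}$$

(iii) For a fixed shape we may take $u_k=u(\theta_k)$. Suppose $\theta_k$ has a limit point $\theta^*$. Then $\theta^*\in\Theta$ by (9), and (i) gives $g(\theta^*)=0$ and $u_k\to u(\theta^*)$.

The function $L$ is a ratio of Laplace transforms, so $u$ is real analytic. The Łojasiewicz gradient inequality for analytic functions (see [17]) gives $\omega\in(0,1)$ and a ball around $\theta^*$ on which
$$|u(\theta)-u(\theta^*)|^\omega\le C|\nabla u(\theta)|.$$
Choose $\lambda\in(1,\nu-1)$. We may increase $\omega$ so that $(\lambda+1)/(2\lambda)\le\omega<1$. With $C$ from (3), set
$$\Phi_k=u_k-u(\theta^*)+(C+1)\mathcal E_k+t_k^{-\lambda},\qquad h_k=|g_k|+|\xi_k|+t_k^{-(\lambda+1)/2}.$$
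For large $k$ we have $\Phi_k-\Phi_{k+1}\ge c\alpha_kh_k^2$, so $\Phi_k\downarrow0$. While $\theta_k$ is in the ball, $\Phi_k^\omega\le C(|g_k|+t_k^{-\lambda\omega})\le Ch_k$. Concavity then gives
$$\Phi_k^{1-\omega}-\Phi_{k+1}^{1-\omega}\ge(1-\omega)\Phi_k^{-\omega}(\Phi_k-\Phi_{k+1})\ge c\alpha_kh_k\ge c|\theta_{k+1}-\theta_k|.$$
Start at a late index $l$ with $\theta_l$ close to $\theta^*$. The path length up to and including the first exit from the ball is at most $C\Phi_l^{1-\omega}$, which is too small for an exit. The remaining path thus has finite length, and $\theta_k\to\theta^*$. ∎

**Proof of Theorem 2.** (i) Proposition 1(ii) and (14) give $\mathrm{Av}_k[u_i^2]\to0$. Since $u_k$ converges, its limit is zero. Hence $\Delta(\theta_k)\to0$.

(ii) Proposition 1(i) and (14) give (5). Now suppose $\Sigma_k\to0$. The means $\mu_k$ are bounded. The set $\mathcal Z$ is closed, and it is nonempty because $H$ attains its maximum.

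Let $\mu_k\to\bar x\notin\mathcal Z$ along a subsequence. The set $\partial H(\bar x)$ is compact and convex, and it contains all limits of gradients at points tending to $\bar x$. By separation there is a vector $v$ with $v^T\nabla H\ge1$ almost everywhere near $\bar x$. Since $\nabla G_\gamma=\partial_yS\,\nabla H$ is bounded and $\partial_yS\ge c$, we obtain $\liminf v^TE_{\theta_k}[\nabla G_{\gamma_k}]>0$ along the subsequence.

By compactness, for each $\delta>0$ the quantity $|E_{\theta_k}[\nabla G_{\gamma_k}]|$ is bounded away from zero over the large indices with $\mathrm{dist}(\mu_k,\mathcal Z)\ge\delta$. By (5), these indices have vanishing weight in $\mathrm{Av}_k$. The distances are bounded and $\delta$ is arbitrary, so the claim follows. ∎

**Proof of Theorem 3.** Put $p=a/(a+2)$, and let $0<\lambda<\min\{1,\nu-1\}$. By (4), (6) and the Cauchy–Schwarz inequality, $\sum_{i<k}\alpha_i|\xi_i|\le Ct_k^{(1-\lambda)/2}$. After the last reset,
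$$|\theta_{i+1}|^2-|\theta_i|^2=2\alpha_i\theta_i^T(D_i+\xi_i)+\alpha_i^2|\widehat D_i|^2.$$
Sum this identity and apply Proposition 2 and (13). For $W_k=\max_{i\le k}|\theta_i|^2$ we get
$$W_k\le C+C\sum_{i<k}\alpha_i|g_i|^p+CW_k^{1/2}t_k^{(1-\lambda)/2}.$$
Therefore
$$W_k\le C\Big(t_k^{1-\lambda}+\sum_{i<k}\alpha_i|g_i|^p\Big).\tag{15}$$

(i) Take $\lambda=r$, and put $\Phi_k=u_k+C\mathcal E_k$ with $C$ from (3). For some $k_0$ and all $k\ge k_0$,
$$\Phi_k-\Phi_{k+1}\ge c\alpha_k|g_k|^2,\qquad0\le\Phi_k-u_k\le Ct_k^{-r}.\tag{16}$$
We show that $B_k=1+\max_{k_0\le i\le k}t_i^r\Phi_i$ is bounded.

Consider the indices $k_0\le i<k$ with $2^l\le t_i<2^{l+1}$. Over these indices $\sum\alpha_i\le C2^l$, and (16) gives $\sum\alpha_i|g_i|^2\le CB_k2^{-lr}$. Since $p(1+r)/2=r$, Hölder's inequality yields
$$\sum\alpha_i|g_i|^p\le C\,2^{l(1-p/2)}(B_k2^{-lr})^{p/2}=CB_k^{p/2}2^{l(1-r)}.$$
Summing over $l$ and using (15), we obtain
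$$W_k\le CB_k^{p/2}t_k^{1-r}.\tag{17}$$

For large $k$, the indices $i<k$ with $t_i\ge t_k/2$ exceed $k_0$, and their step sizes sum to at least $t_k/4$. For each of them, (16) gives $u_i\ge\Phi_k-Ct_k^{-r}$, and Proposition 1(ii) gives $|g_i|^2\ge cu_i^2/W_k$. Summing (16) over these indices, we find
$$CB_kt_k^{-r}\ge\frac{t_k\,(\Phi_k-Ct_k^{-r})_+^2}{W_k}.$$
Together with (17), this gives $t_k^r\Phi_k\le CB_k^{1/2+p/4}$. Since $B_k$ is nondecreasing, $B_k\le CB_k^{1/2+p/4}$. The exponent is less than one, so $B_k$ is bounded. Hence $\Delta(\theta_k)=O(t_k^{-r})$. The bound on $\theta_k$ follows from (17), because $(1-r)/2=2/(a+4)$.

(ii) Part (i) gives $\lambda_{\min}(\Sigma_k)\ge c/|\theta_k|\ge ct_k^{-2/(a+4)}$. Projection onto a leading eigenvector of $\Sigma$ shows that
$$P_\theta\big(|X-x^*|\ge\lambda_{\max}(\Sigma)^{1/2}\big)\ge1-\sqrt{2/\pi}>0.$$
Consequently $\Delta(\theta_k)\ge c\min\{1,\lambda_{\max}(\Sigma_k)^{a/2}\}$. The eigenvalue bound gives $\Delta(\theta_k)\ge ct_k^{-r}$. The upper bound on $\Delta(\theta_k)$ gives $\lambda_{\max}(\Sigma_k)\le Ct_k^{-2/(a+4)}$.

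(iii) Here $p=1/3$. Hölder's inequality and (13) give $\sum_{i<k}\alpha_i|g_i|^{1/3}\le Ct_k^{5/6}$. Taking $\lambda=1/6$ in (15) yields $W_k\le Ct_k^{5/6}$. Now apply (14) and Proposition 1(i). ∎

**Proof of Lemma 3.** Denote the samples by $X^l$, their objective values by $y_l$, and their normalized weights by $w_l$. Put
$$Y^l=T(X^l)-E_\theta[T],\qquad\bar Y=\frac1N\sum_lY^l,\qquad q_l=\frac{(Y^l-\bar Y)^T\widehat D}{N-1}.$$
Since $\sum_lq_l=0$, we have $\widehat V\widehat D=\sum_lq_lY^l$. Thus
$$\epsilon\widehat D=\sum_l(w_l-q_l)Y^l.\tag{18}$$

We first study $w_l$ as a function of $y_l$, with the other values fixed. The order statistic $\gamma$ is nondecreasing and 1-Lipschitz in $y_l$. Hence $y_l-\gamma$ is nondecreasing, while $S(y_i,\gamma)$ is nonincreasing for $i\ne l$. By (1), the function
$$\ln\frac{w_l}{1-w_l}=\ln S(y_l,\gamma)-\ln\sum_{i\ne l}S(y_i,\gamma)$$
increases at least as fast as $\ln(y_l-H_{lb})$. It is also bounded and Lipschitz. So the difference quotients of $w_l$ in $y_l$ lie in a fixed interval $[c,C]$ with $c>0$. Wherever both gradients exist, which is almost everywhere, it follows that
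$$\nabla_{X^l}w_l=\chi_l\nabla H(X^l),\qquad c\le\chi_l\le C.\tag{19}$$

Next let $M=\max_l|Y^l|$. On $\tilde\Theta_0$ we have $(E M^s)^{1/s}\le C_s|\Sigma|^{1/2}$ for every $s\ge1$. Since $|\widehat D|\le M/\epsilon$, the fourth-moment bound follows, and $|q_l|\le CM^2$.

A partial derivative of $\widehat D$ in a sample coordinate equals $(\widehat V+\epsilon I)^{-1}(\partial\widehat g-(\partial\widehat V)\widehat D)$ almost everywhere. It is bounded by a fixed polynomial in $\max_i|X^i|$. By the product rule, $|\nabla_{X^l}q_l|$ is at most $M$ times such a polynomial. Hence
$$\big(E|\nabla_{X^l}q_l|^2\big)^{1/2}\le C|\Sigma|^{1/2}.\tag{20}$$

With $Z_j^l=(X_j^l-\mu_j)/\sigma_j$, direct substitution gives
$$\eta^TY^l=\sum_j\Big[\frac{v_jZ_j^l}{\sigma_j}+\frac{b_j}2\big(1-(Z_j^l)^2\big)\Big].\tag{21}$$
The second-moment bound follows from (18), (21) and $\sigma_j^{-2}\le2|\theta|$.

The functions $w_l-q_l$ are locally Lipschitz, and they and their gradients have polynomial growth. Gaussian integration by parts in $X^l$ therefore gives
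$$\epsilon E[\eta^T\widehat D]=\sum_{l,j}E\Big[\partial_{X_j^l}(w_l-q_l)\Big(v_j-\frac{b_j}2(X_j^l-\mu_j)\Big)\Big].$$
By (19) and (20), this equals $\sum_lE[\chi_lv^T\nabla H(X^l)]+O(|\Sigma|^{1/2})$. Take $\chi_\theta(x)=\sum_lE[\chi_l\mid X^l=x]$. ∎

**Proof of Theorem 4.** Put $Q_k=t_k^{4/5}+\sum_{i<k}\alpha_i|\Sigma_i|^{1/2}$. This sequence is nondecreasing and is $O(t_k)$. By Lemma 3, and by (7) applied to $|\widehat D_i|^2$,
$$\sum_{i<k}\alpha_i^2|\widehat D_i|^2=O(Q_k).\tag{22}$$

*Step 1: $|\theta_k|^2=O(Q_k)$.* Fix a block $j$. The $j$th factor of $\tilde\Theta_i$ is a fixed closed convex cone cut by the constraint $\sigma_j\le\bar\sigma t_i^{-\beta}$. Let $l\le k$ be the last index at which this constraint is active, or $l=0$ if there is none. Then $|\theta_l^{(j)}|^2\le Ct_k^{4\beta}\le CQ_k$.

At the indices $l+1,\dots,k$ the constraint is inactive. There the projection agrees with the projection onto the cone, which does not increase the norm. Hence
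$$|\theta_k^{(j)}|^2\le CQ_k+\sum_{l\le i<k}\big(2\alpha_i(\theta_i^{(j)})^T\widehat D_i^{(j)}+\alpha_i^2|\widehat D_i|^2\big).$$
Apply Lemma 3 with $v=0$ and $b$ the $j$th coordinate vector. The inner products have conditional means $O(|\Sigma_i|^{1/2})$ and bounded conditional second moments. Using (7) at both $l$ and $k$, together with (22), proves the claim. In particular $|\theta_k|=O(t_k^{1/2})$.

*Step 2: a potential.* Fix $z\in\mathcal B$. On block $j$ consider the field $F_j=((z_j-\mu_j)/\sigma_j^2,0)$, which is linear in $\theta^{(j)}$. Use polar coordinates $\theta^{(j)}=\varrho\,e(\varphi)$, where $e(\varphi)=(\cos\varphi,\sin\varphi)$ and $-\pi<\varphi<0$. Define
$$\psi_j=\varrho^2\Big(\Lambda+\int_0^\varphi F_j(e(s))^Te'(s)\,ds\Big),\qquad\Psi(\theta)=\sum_j\psi_j(\theta^{(j)}).$$
The vectors $\nabla\psi_j$ and $F_j$ have the same angular component. Therefore $\nabla\psi_j=F_j+b_j\theta^{(j)}$, where $b_j$ is a bounded function of $\varphi$. Choose the constant $\Lambda$ so large that all $b_j\ge0$. By homogeneity, $|\Psi(\theta)|\le C|\theta|^2$ and $\nabla^2\Psi$ is bounded on the convex set $\tilde\Theta_0$.

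The parameter $\theta+\nabla\Psi(\theta)$ has means $\mu_j+(z_j-\mu_j)/(1+b_j)$ and variances $\sigma_j^2/(1+b_j)$. So it belongs to $\tilde\Theta_i$ whenever $\theta$ does. The variational inequality for the projection now gives
$$\nabla\Psi(\theta_{i+1})^T(\theta_{i+1}-\theta_i-\alpha_i\widehat D_i)\ge0.\tag{23}$$

Let $d_i=\mathrm{dist}(\theta_i,\tilde\Theta_{i+1})$. Scaling each block radially shows that $d_i\le C(t_{i+1}^{2\beta}-t_i^{2\beta})$, so $\sum_{i<k}d_i^2\le Ct_k^{4/5}$. Also $|\theta_{i+1}-\theta_i|\le\alpha_i|\widehat D_i|+d_i$. Expand $\Psi$ around $\theta_{i+1}$, apply (23), and use the Lipschitz continuity of $\nabla\Psi$. The result is
$$\Psi(\theta_{i+1})-\Psi(\theta_i)\ge\alpha_i\nabla\Psi(\theta_i)^T\widehat D_i-C(\alpha_i^2|\widehat D_i|^2+d_i^2).$$
Summing, and using Step 1 and (22), we get $\sum_{i<k}\alpha_i\nabla\Psi(\theta_i)^T\widehat D_i\le CQ_k$.

Apply Lemma 3 with $v=z-\mu$. By Step 1, the conditional second moments of $\nabla\Psi(\theta_i)^T\widehat D_i$ are $O(t_i^{1/2})$. By (7), the martingale part of the sum is $o(t_k^{4/5})$. Replacing $z-\mu$ by $z-X$ in the conditional mean costs $O(|\Sigma|^{1/2})$. Thus, for each fixed $z\in\mathcal B$, w.p.1
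$$\sum_{i<k}\alpha_iA_z(\theta_i)\le CQ_k,\qquad A_z(\theta)=E_\theta[\chi_\theta(X)(z-X)^T\nabla H(X)].\tag{24}$$

*Step 3: conclusions.* For (i), let $\tau\downarrow0$ in Assumption 1. Almost everywhere, $(x^*-x)^T\nabla H(x)$ is nonnegative, and it is at least $\kappa_R(H^*-H(x))$ when $|x|\le R$. Second moments are bounded on $\tilde\Theta_0$, so (10) gives $A_{x^*}(\theta)\ge c\Delta(\theta)$. Dividing (24) by $t_k$ proves the general bound. For $\beta=1/5$, (6) gives $Q_k=O(t_k^{4/5})$.

For (ii), take a path on which (24) holds for all $z$ in a countable dense subset of $\mathcal B$. If $\Sigma_k\to0$, then $Q_k=o(t_k)$. Suppose $\bar x$ is not stationary. The minimax theorem for the compact convex sets $\mathcal B$ and $\partial H(\bar x)$ gives a point $z$ with
$$\min_{\zeta\in\partial H(\bar x)}\zeta^T(z-\bar x)>0.$$
By continuity, $z$ can be taken in the dense subset. Then $(z-x)^T\nabla H(x)\ge c$ almost everywhere near $\bar x$. Since $E_{\theta_k}|X-\bar x|^2\to0$, we obtain $\liminf A_z(\theta_k)>0$. This contradicts (24). ∎
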